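# An Elementary Proof of Persistence for Sparse Additive Functional and Kernel CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse additive CCA looks for nonlinear dependence between two random vectors whose dimensions $p_1,p_2$ may exceed the sample size $n$. Balakrishnan, Puniyani and Lafferty showed that the global maximizer of its empirical objective is persistent when $p_1p_2\le e^{n^\xi}$ for some $\xi<1$ and the sparsity bounds satisfy $C_fC_g=o(n^{(1-\xi)/2})$. Their result concerns i.i.d. data and component functions in a fixed ball of an RKHS with bounded kernel, or uniformly bounded component functions in a fixed second order Sobolev ball. They treat the first case by Rademacher symmetrization and the second by bracketing entropy. We give one short proof for both cases, under the same assumptions, which expands a single moment and counts its nonzero terms. It uses no empirical process theory and no exponential concentration inequality, and it gives explicit constants.

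## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) summarizes the dependence between random vectors $X\in\mathbb R^{p_1}$ and $Y\in\mathbb R^{p_2}$ by a pair of linear scores. For high dimensional data with nonlinear dependence, Balakrishnan et al. (2012) replace these scores by additive functions

$$f(x)=\sum_{j=1}^{p_1}\mu_jf_j(x_j),\qquad g(y)=\sum_{k=1}^{p_2}\nu_kg_k(y_k),$$

with smooth, centered components, $\|\mu\|_1\le C_f$ and $\|\nu\|_1\le C_g$. Given i.i.d. copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, write

$$\operatorname{cov}_n(f,g)=\frac1n\sum_{i=1}^nf(X_i)g(Y_i),\qquad \operatorname{cov}(f,g)=\mathbb E[f(X)g(Y)].$$

Let $(\hat f,\hat g)$ maximize $\operatorname{cov}_n$ over classes $\mathcal F\times\mathcal G$ of such functions, and let the oracle $(f^*,g^*)$ maximize $\operatorname{cov}$ over the same classes. In the terminology of Greenshtein & Ritov (2004), the estimator is *persistent* if

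$$\mathcal E_n=\operatorname{cov}(f^*,g^*)-\operatorname{cov}(\hat f,\hat g) \tag{1}$$

tends to zero in probability. The main result of Balakrishnan et al. (2012), their Theorem 5.4, gives persistence when $p_1p_2\le e^{n^\xi}$, $\xi<1$ and $C_fC_g=o(n^{(1-\xi)/2})$. It covers a kernel formulation (SA-KCCA), with a bounded kernel and a ball of fixed radius, and a functional formulation (SA-FCCA), with uniformly bounded functions in a fixed Sobolev ball.

Passing from additive functions to their components by $\ell_1$ duality is a standard step (Juditsky & Nemirovski, 2000; Greenshtein & Ritov, 2004; Ravikumar et al., 2009). The work lies in controlling the empirical covariance uniformly over the components. As described in their Section 5, Balakrishnan et al. do this twice. The kernel case uses the Rademacher method of Bartlett & Mendelson (2002), and the functional case uses the bracketing integral of a Sobolev ball.

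The kernel literature suggests a shorter route, through the Hilbert–Schmidt norm of the error in an empirical cross-covariance operator (Gretton et al., 2005; Fukumizu et al., 2007). The closest work is that of Liu et al. (2016) on kernel screening. They bound the mean of this norm, prove concentration about the mean, and take a union bound over covariates. The first two steps can be replaced by a Hilbert space Hoeffding inequality (Pinelis, 1994; see also Bach, 2009, Proposition 13). Either way, a substantial part of the argument sits inside a concentration theorem.

In this paper we keep the Hilbert–Schmidt norm and dispense with the concentration theorem. An even power of the norm is a polynomial in inner products of the observations. Terms in which some observation appears exactly once have mean zero, and a crude count of the others already gives the required rate. The functional case needs no separate probabilistic argument, because integration by parts writes the Sobolev functions as linear functionals of a bounded feature.

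The ingredients are classical, and our contribution is the proof assembled from them. The count is the usual moment method for scalar sums (Tao, 2012, Section 2.1), and taking a moment of logarithmic order to control a maximum is familiar from Nemirovski's inequality (Dümbgen et al., 2010). The Sobolev representation comes from spline theory (Wahba, 1990), and Raskutti et al. (2012) treat Sobolev classes as kernel classes in sparse additive regression.

Sections 2 and 3 specify the two families of function classes. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Sparse additive kernel CCA

Let $\mathcal H$ be an RKHS of univariate functions with a jointly measurable kernel $K$ satisfying $\sup_xK(x,x)\le M<\infty$. The components range over

$$\mathcal C=\{h\in\mathcal H:\|h\|_{\mathcal H}\le R\}. \tag{2}$$

For $\gamma_f\ge0$, the class in the persistence theorem is

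$$\begin{aligned}\mathcal F=\Big\{\sum_j\mu_jf_j(x_j):\ &f_j\in\mathcal C,\quad \mathbb Ef_j(X_j)=0,\quad \mathbb Ef_j^2(X_j)=1,\\ &\|\mu\|_1\le C_f,\quad \|\mu\|_2^2+\gamma_f\sum_j\|f_j\|_{\mathcal H}^2\le1\Big\}.\end{aligned} \tag{3}$$

The class $\mathcal G$ is defined in the same way from $\nu$, $g_k$, $C_g$ and $\gamma_g$. Our bounds do not involve $\gamma_f$ or $\gamma_g$. They also hold if the penalty is summed only over components with nonzero coefficients.

## 3. Sparse additive functional CCA

The functional classes are given by (3) with the term $\gamma_f\sum_j\|f_j\|_{\mathcal H}^2$ deleted, and with $\mathcal C$ a Sobolev ball of uniformly bounded functions on a compact domain. Balakrishnan et al. describe this ball in two ways, and we cover both.

Their Section 5 bounds the second derivative. After rescaling the interval to $[0,1]$, this gives

$$\mathcal C=\Big\{h:\ h'\text{ absolutely continuous},\quad \|h\|_\infty\le M,\quad \int_0^1(h'')^2\le R^2\Big\}. \tag{4}$$

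Their Section 3 uses an orthonormal basis $(\psi_l)_{l\ge0}$ with $\sup_l\|\psi_l\|_\infty\le\Psi$, on a domain of Lebesgue measure $V$. This gives

$$\mathcal C=\Big\{h=\sum_{l\ge0}\beta_l\psi_l:\quad \|h\|_\infty\le M,\quad \sum_{l\ge0}l^4\beta_l^2\le R^2\Big\}. \tag{5}$$

The series in (5) converges uniformly by the Cauchy–Schwarz inequality, and it defines $h$ pointwise.

In both formulations the positive constants $M,R,\Psi,V$ are fixed. The distribution, the dimensions and the tuning parameters may change with $n$. As in the original theorem, we take the classes to be nonempty and the maximizers to exist.

## 4. Main theoretical results

The proof rests on two lemmas. The first is deterministic and puts all three component classes in one form.

**Lemma 4.1 (Bounded features)** *For each class $\mathcal C$ in (2), (4) and (5), there are a Hilbert space $H$ and a map $\phi$ into $H$ such that every $h\in\mathcal C$ can be written as*

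$$h(x)=\langle w_h,\phi(x)\rangle,\qquad \|w_h\|\le A,\qquad \sup_x\|\phi(x)\|\le1. \tag{6}$$

*One may take $A^2=MR^2$ for (2), $A^2=2M^2+R^2$ for (4), and $A^2=3\Psi^2(VM^2+R^2)$ for (5).*

The second lemma is the only probabilistic estimate we need.

**Lemma 4.2 (Moment bound)** *Let $Z_1,\dots,Z_n$ be independent, mean zero random vectors in a real Hilbert space, with $\|Z_i\|\le b$. For every integer $m\ge1$,*

$$\mathbb E\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|^{2m}\le\Big(\frac{eb^2m}{n}\Big)^m.$$

Bounds of this form are well known. For instance, Nguyen-Cung & Nguyen (2026, Lemma 1) obtain one from bounded differences. Our proof is the scalar counting argument with inner products in place of products. Xu et al. (2026, Appendix F.2) use a similar expansion for sums with symmetric coefficients.

We can now state the main result, whose second part is Theorem 5.4 of Balakrishnan et al. (2012).

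**Theorem 4.3 (Persistence)** *Let the observations be i.i.d., let $\mathcal F,\mathcal G$ be the classes of Section 2 or Section 3, and let $A$ be as in Lemma 4.1.*

1. *For every integer $m\ge\max\{1,\log(p_1p_2)\}$,*
$$\mathbb E\,\mathcal E_n\le4eA^2C_fC_g\sqrt{m/n}.$$
2. *If $p_1p_2\le e^{n^\xi}$ for some $\xi<1$ and $C_fC_g=o(n^{(1-\xi)/2})$, then $\mathcal E_n\to0$ in mean, and hence in probability. Thus SA-KCCA and SA-FCCA are persistent.*

The same calculation controls the quantity used in the original analysis,

$$\Theta_n=\max_{j,k}\ \sup_{f_j,g_k\in\mathcal C}\big|\operatorname{cov}_n(f_j,g_k)-\operatorname{cov}(f_j,g_k)\big|,$$

where $f_j$ is evaluated on the $j$th coordinate of $X$ and $g_k$ on the $k$th coordinate of $Y$.

**Corollary 4.4 (Uniform bound)** *In the setting of Theorem 4.3, let $0<\delta<1$ satisfy $p_1p_2/\delta\ge2$, and put*

$$\epsilon=8A^2\sqrt{\frac{\log(p_1p_2/\delta)}{n}}.$$

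*With probability at least $1-\delta$, both $\Theta_n<\epsilon$ and $\mathcal E_n\le2C_fC_g\,\epsilon$. Under the growth conditions of Theorem 4.3, $\mathcal E_n\to0$ almost surely.*

For such $\delta$, this recovers Lemmas 5.1 and 5.2 of Balakrishnan et al. (2012) with explicit constants. It therefore also supplies the threshold required by their marginal thresholding result, Theorem 5.3.

## 5. Discussion

The kernel and functional cases differ only in the choice of $\phi$. The complexity of the component class never has to be measured, since one application of the Cauchy–Schwarz inequality removes the supremum over functions. What remains is a maximum of $p_1p_2$ norms, which a moment of order $\log(p_1p_2)$ controls. The proof is unchanged if each covariate has its own class and feature map, provided (6) holds with a common $A$.

Like the original theorem, ours concerns global maximizers over the population-normalized classes of Sections 2 and 3. If an algorithm returns a feasible pair within $\eta$ of the empirical maximum, the bound (8) below increases by $\eta$. We make no claim that the biconvex algorithms used in practice find such a pair.

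## A. Proofs

The mean of a bounded random vector $W$ is defined by $\langle\mathbb EW,w\rangle=\mathbb E\langle W,w\rangle$ for all $w$. The only random quantities below are built from inner products of features with one another or with fixed vectors. These are measurable because $\langle\phi(x),\phi(x')\rangle$ is jointly measurable. We bound $\Theta_n$ and $\mathcal E_n$ pointwise by measurable variables, so the results hold with outer expectations and probabilities if either fails to be measurable.

### A.1. Proof of Lemma 4.1

For (2), take $\phi(x)=K(x,\cdot)/\sqrt M$ and $w_h=\sqrt M\,h$, and use the reproducing property.

For (4), let $G_x(t)=\min(x,t)-xt$. Integration by parts on $[0,x]$ and on $[x,1]$ gives

$$h(x)=(1-x)h(0)+xh(1)-\int_0^1G_x(t)h''(t)\,dt.$$

In $H=\mathbb R^2\oplus L_2[0,1]$, take $\phi(x)=(1-x,\,x,\,G_x)$ and $w_h=(h(0),\,h(1),\,-h'')$. Then $\|w_h\|^2\le2M^2+R^2$. With $s=x(1-x)$ we have $0\le G_x\le s$, so $\|\phi(x)\|^2\le1-2s+s^2\le1$.

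For (5), take $H=\ell_2$ and

$$\phi(x)=\frac{1}{\sqrt3\,\Psi}\Big(\psi_0(x),\ \big(l^{-2}\psi_l(x)\big)_{l\ge1}\Big),\qquad w_h=\sqrt3\,\Psi\Big(\beta_0,\ \big(l^2\beta_l\big)_{l\ge1}\Big).$$

The two norm bounds follow from $1+\sum_{l\ge1}l^{-4}<3$ and $\beta_0^2\le\int h^2\le VM^2$. ∎

### A.2. Proof of Lemma 4.2

The average has norm at most $b$, so we may assume $m\le n$. Expand

$$\Big\|\sum_{i=1}^nZ_i\Big\|^{2m}=\sum_{i_1,\dots,i_{2m}}\langle Z_{i_1},Z_{i_2}\rangle\cdots\langle Z_{i_{2m-1}},Z_{i_{2m}}\rangle.$$

If an index $i$ occurs exactly once in a term, that term is linear in $Z_i$. Integrating over $Z_i$ first shows that it has mean zero.

Every other term has at most $m$ distinct indices, so its indices all lie in some $m$-element subset of $\{1,\dots,n\}$. The number of such terms is therefore at most

$$\binom nm m^{2m}\le\Big(\frac{en}{m}\Big)^mm^{2m}=(enm)^m.$$

Each is at most $b^{2m}$ in absolute value. Dividing by $n^{2m}$ gives the result. ∎

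### A.3. Proof of Theorem 4.3

Recall that in $H\otimes H$ we have $\langle u\otimes v,u'\otimes v'\rangle=\langle u,u'\rangle\langle v,v'\rangle$. Define

$$W_i^{jk}=\phi(X_{ij})\otimes\phi(Y_{ik}),\qquad \Delta_{jk}=\frac1n\sum_{i=1}^n\big(W_i^{jk}-\mathbb EW_i^{jk}\big),\qquad D=\max_{j,k}\|\Delta_{jk}\|.$$

By (6) and the Cauchy–Schwarz inequality, all $f_j,g_k\in\mathcal C$ satisfy

$$\big|\operatorname{cov}_n(f_j,g_k)-\operatorname{cov}(f_j,g_k)\big|=\big|\langle w_{f_j}\otimes w_{g_k},\Delta_{jk}\rangle\big|\le A^2D. \tag{7}$$

By bilinearity and the $\ell_1$ constraints, $|\operatorname{cov}_n-\operatorname{cov}|\le A^2C_fC_gD$ on all of $\mathcal F\times\mathcal G$. Since $\operatorname{cov}_n(f^*,g^*)\le\operatorname{cov}_n(\hat f,\hat g)$, it follows that

$$0\le\mathcal E_n\le2A^2C_fC_gD. \tag{8}$$

The summands in $\Delta_{jk}$ are independent, centered and of norm at most $2$. For every integer $m\ge1$, Lemma 4.2 gives

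$$\mathbb ED^{2m}\le\sum_{j,k}\mathbb E\|\Delta_{jk}\|^{2m}\le p_1p_2\Big(\frac{4em}{n}\Big)^m. \tag{9}$$

If $p_1p_2\le e^m$, Jensen's inequality yields $\mathbb ED\le2e\sqrt{m/n}$. Together with (8), this proves part 1.

For part 2 with $0<\xi<1$, take $m=\lceil n^\xi\rceil\le2n^\xi$. Then $\mathbb E\,\mathcal E_n=O(C_fC_g\,n^{(\xi-1)/2})\to0$.

The degenerate case $\xi\le0$ reduces to $\xi=1/2$. Here $p_1p_2\le2$, and because $\|\mu\|_2,\|\nu\|_2\le1$, capping $C_f$ at $\sqrt{p_1}$ and $C_g$ at $\sqrt{p_2}$ leaves the classes unchanged. We may thus assume $C_fC_g\le\sqrt2$, and both growth conditions hold with $\xi=1/2$. ∎

### A.4. Proof of Corollary 4.4

Let $L=\log(p_1p_2/\delta)\ge\log2$ and $m=\lceil L\rceil\le2L$. Markov's inequality and (9) give

$$\mathbb P\big(D\ge2e\sqrt{m/n}\big)\le p_1p_2e^{-m}\le\delta.$$

Since $2\sqrt2\,e<8$, the two bounds follow from (7) and (8).

For almost sure convergence we may assume $0<\xi<1$, as above. Take $\delta=e^{-n^\xi}$, so that $L\le2n^\xi$ and $C_fC_g\,\epsilon\to0$. These failure probabilities are summable, and the Borel–Cantelli lemma applies. ∎
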